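# Matrix Sketching Over Windows of Any Shape

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The covariance matrix of an unbounded stream of $d$-dimensional rows fits in $d$ rows of memory. Over a sliding window, covariance error $\varepsilon$ costs $\Theta(1/\varepsilon)$ rows, even when $1/\varepsilon$ is far larger than $d$. We ask how much of this cost comes from the rectangular shape of the window, and what other shapes cost.

For a smooth window that vanishes to order $p$ at its trailing edge, and for $\varepsilon\le 1/d$, we give a deterministic sketch with $O(d^{p/(p+1)}\varepsilon^{-1/(p+1)})$ rows and a lower bound that matches it up to the word size. Linear decay therefore costs $\sqrt{d/\varepsilon}$ rows, and the Hann window costs $d^{2/3}\varepsilon^{-1/3}$ rows. These bounds improve polynomially on what earlier techniques give.

We then determine the cost of every sufficiently long window, with no smoothness or monotonicity assumption, up to logarithmic factors in the space and in the error. After an optimal small perturbation of the window, each singular value of its Hankel matrix that equals $x$ times the permitted error costs $\min\{x^2,x,d\}$ rows.

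## 1. INTRODUCTION

A matrix sketch summarizes a stream of rows, which form a matrix $A$, so that it can return a matrix $B$ with $B^TB\approx A^TA$. Wei, Liu, Li, Shang, Du and Wen [19] introduced the sliding window version of this problem, in which $A$ consists of the latest $N$ rows. They observed that windows are hard even in low dimension. On an unbounded stream one can simply keep the $d\times d$ matrix $A^TA$, whereas tracking it exactly on a window takes $\Omega(Nd)$ bits. For normalized rows and error $\varepsilon$, Yin et al. [20] later showed that $\Theta(1/\varepsilon)$ rows is the right bound.

These results concern the *rectangular* window, in which a row has full weight until the moment it expires. This paper asks how the space depends on the shape of the window.

**Motivations.** The lower bound of [19] reads a row off the change in $A^TA$ as that row leaves the window. If the weight of a row fades gradually, this change is much smaller. It is not clear how much memory fading can save, because the row must still be forgotten on schedule.

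**A concrete application: tapered PCA.** In time series analysis, local statistics are commonly computed with tapered windows, such as those of Bartlett, Hann and Parzen [13]. A taper prevents the covariance from jumping merely because an old event expires, which is useful when PCA serves to detect changes. Sensor streams often have only a few dozen dimensions, so an error below $1/d$ is a modest demand. This is the range in which we show that the shape matters.

**Terminologies and notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ for the singular values of $T$. One unit row $a_i\in\mathbb R^{1\times d}$ arrives at each time $i$. We put $X_i=a_i^Ta_i$, so $\|X_i\|_F=1$. Before the stream starts, $X_i=0$.

A *window* is a sequence of nonnegative weights $w(0),\dots,w(N-1)$, indexed by age, with $N\ge2$ and total weight $W>0$. All sequences are extended by zeros. The *Hankel matrix* of a real sequence $v$ is
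$$H_v=\big(v(t+s)\big)_{0\le t,s<N}.$$
Its absolute row and column sums are at most $\|v\|_1$, so $\|H_v\|\le\|v\|_1$.

A window has *order* $p\ge1$ if $w(s)=f(s/N)$ for a fixed function $f:[0,\infty)\to[0,\infty)$ such that:

- $f$ vanishes on $[1,\infty)$;
- $f^{(p-1)}$ is absolutely continuous, and $f^{(p)}$ has finite total variation $V$;
- for some $c>0$, we have $f(x)\ge c(1-x)^p$ for all $x<1$ close to $1$.

Constants in statements about such windows may depend on $f$. For large $N$ they have $W=\Theta(N)$.

**Problem definition.** At time $t$, let $A$ have the rows $\sqrt{w(s)}\,a_{t-s}$, and let
$$M_t=A^TA=\sum_s w(s)X_{t-s}.$$
Once the window is full, $\|A\|_F^2=W$. A sketch has *covariance error* $\varepsilon$ if, for every stream and every $t$, it returns $B$ such that
$$\|M_t-B^TB\|\le\theta:=\varepsilon W$$
with probability at least $2/3$.

Space is the memory kept between arrivals. Tables that depend only on $w,d,\varepsilon$ are part of the program. As in [19], lower bounds count bits, and upper bounds count rows of $d$ numbers.

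The window is *long* if $\|w\|\le\theta$. This says that its effective length $W^2/\|w\|^2$ is at least $1/\varepsilon^2$. A window of order $p$ is long once $N\ge C/\varepsilon^2$.

**Our contributions.** For a matrix $T$, define
$$\psi(x)=\min\{x^2,\ x,\ d\},\qquad \Psi(T,\theta)=\sum_k\psi\big(\sigma_k(T)/\theta\big).$$
The *cost* of the window is
$$\Psi_w(\varepsilon)=\min\big\{\Psi(H_v,\varepsilon W)\ :\ v\in\mathbb R^N,\ \|w-v\|_1\le\varepsilon W\big\}.$$
The minimum is needed because an isolated tiny weight can be ignored, although it may create $N$ small singular values.

- *Windows of order $p$.* We give a deterministic sketch, called Dyadic Moments, and a matching lower bound that also holds for randomized sketches. The number of rows is a weighted geometric mean of $d$, the cost of an unbounded stream, and $1/\varepsilon$, the cost of a rectangle. Updates take $O(d^2)$ amortized time, as for maintaining $A^TA$ on an unbounded stream.
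- *An upper bound for every window.* The Hankel Method achieves error $4\varepsilon$ with $O(\Psi_w(\varepsilon)\log^2N+\log N)$ rows.
- *A lower bound for every long window.* For $d\ge3$, error $\varepsilon$ requires $\Omega\big(d\,\Psi_w(C\varepsilon\log^2N)/(\log N\log d)\big)$ bits.

| Window | Earlier techniques | This paper |
|---|---|---|
| Rectangular | $\Theta(1/\varepsilon)$ [20] | unchanged |
| Linear decay, Bartlett ($p=1$) | $O(\min\{1/\varepsilon,\ d\varepsilon^{-1/2}\})$ | $\Theta(d^{1/2}\varepsilon^{-1/2})$ |
| Hann ($p=2$) | $O(\min\{1/\varepsilon,\ d\varepsilon^{-1/3}\})$ | $\Theta(d^{2/3}\varepsilon^{-1/3})$ |
| Parzen ($p=3$) | $O(\min\{1/\varepsilon,\ d\varepsilon^{-1/4}\})$ | $\Theta(d^{3/4}\varepsilon^{-1/4})$ |
| Any Lipschitz shape | $O(1/\varepsilon)$ | $O(d^{1/3}\varepsilon^{-2/3}\log^2N)$ |

Table 1: Sketch sizes in rows, for long windows and $\varepsilon\le1/d$. Here $\Theta(m)$ means that $O(dm)$ numbers suffice and $\Omega(dm)$ bits are necessary.

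The proofs of the lower bounds and of one concentration lemma are in the appendix.

## 2. RELATED WORK

We know of no earlier study of how the space of a matrix sketch depends on the shape of its window. Three lines of work are relevant.

**Matrix sketching.** Frequent Directions (FD) [14, 10] is space-optimal on unbounded streams. Wei et al. [19] adapted FD and row sampling to rectangular windows, using exponential histograms [9] and dyadic intervals [3]. DS-FD [20] attains $O(1/\varepsilon)$ rows, and AeroSketch [21] attains the same space with faster updates. Braverman et al. [5] study relative-error guarantees on rectangular windows.

**Time decay.** Cohen and Strauss [8] studied decayed sums and reduced general decay to rectangular windows. Later work treats clustering [6] and frequency moments [17]. The first baseline in Table 1 combines the reduction of [8] with the timestamped snapshots of DS-FD. The second approximates $w$ by a piecewise polynomial and stores exact $d\times d$ moment matrices for each piece.

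**Low-rank structure.** Hankel singular values classically govern the order of a linear system that approximates a given filter [1, 11]. Our lower bound concerns arbitrary randomized algorithms, with bounded matrix-valued inputs and a guarantee at every time. In this setting a singular value has the graded cost $\psi$.

We borrow several ideas. Section 5 combines the dyadic intervals of [3, 19] with multiscale polynomial approximation, as in [4]. The blocks of Section 6 are those of hierarchical matrices [12]. Bulanek et al. [7] also factor a query matrix and apply a linear sketch between the two factors. Hutch++ [15] reduces $1/\varepsilon^2$ to $1/\varepsilon$ by balancing a rough approximation against a randomized estimate of its error, and we use a similar balance. Our decoding argument is a form of augmented indexing [16].

## 3. PRELIMINARIES

**Producing $B$.** Suppose $\|\hat M-M_t\|\le\eta$. Symmetrizing $\hat M$ does not increase the error, and the resulting eigenvalues are at least $-\eta$. Replace the negative eigenvalues by zero and take a square root. This gives $B$ with $\|B^TB-M_t\|\le2\eta$, so it suffices to construct $\hat M$.

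**Frequent Directions [14, 10].** With parameter $\ell$, FD deterministically maintains a matrix $B$ of at most $2\ell$ rows such that $\|A^TA-B^TB\|\le\|A\|_F^2/\ell$. Its amortized update time is $O(d\ell)$.

**Row sampling.** To sample at most $\ell$ out of $n$ positions, cut them into groups of size $g=\lceil n/\ell\rceil$, padding the last group. Choose one position uniformly from each group, independently. Let $\xi_i=g$ if $i$ is chosen, and $\xi_i=0$ otherwise. Then $\mathbb E\,\xi_i=1$, and for vectors $y_i$ in any Euclidean space,
$$\mathbb E\Big\|\sum_i(1-\xi_i)y_i\Big\|^2\le\frac{2n}{\ell}\sum_i\|y_i\|^2.\tag{1}$$
Indeed, the left side is zero if $g=1$. Otherwise $g\le2n/\ell$, and each group contributes variance at most $g$ times its sum of squared norms.

**Sign sketches.** We need a spectral norm version of the sign sketch of Alon, Matias and Szegedy [2]. Let $z=(z_k)_k$ be a finite list of $d\times d$ matrices. Let $G_1,\dots,G_{\ell d}$ be lists of the same shape whose entries are $4d$-wise independent uniform signs. They can be generated from a seed of $O(d)$ words. The sketch stores the $\ell d$ inner products $\langle G_j,z\rangle$, which are linear in $z$.

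**Lemma 3.1** *There is an absolute constant $C_0$ such that, for every fixed $z$ and every vector $\beta$, the matrix*
$$Y=\frac1{\ell d}\sum_{j}\langle G_j,z\rangle\sum_k\beta_kG_{j,k}\ -\ \sum_k\beta_kz_k$$
*satisfies $\mathbb E\|Y\|^2\le (C_0/\ell)\,\|\beta\|^2\sum_k\|z_k\|_F^2$.*

The proof is in Appendix B.

## 4. LOWER BOUNDS

Throughout this section, $d\ge3$.

**A lower bound from the trailing edge.** The first bound says that every stretch of rows whose expiry is noticeable must be remembered separately.

**Theorem 4.1** *Let $1\le r\le d/3$ and $1\le\rho\le N/2$ be integers such that*
$$w(N-\rho)+\dots+w(N-1)\ge100\,r\theta .$$
*If the window is long, or if $r=1$, then every sketch with covariance error $\varepsilon$ uses $\Omega(rdN/\rho)$ bits.*

The proof, in Section A.2, stores $r$ independent messages of $\Omega(d)$ bits in each stretch of $\rho$ rows. For the rectangle, $r=\rho=1$ recovers the $\Omega(Nd)$ bound of [19], and a larger $r$ gains nothing. For a tapered window, the tail weight grows faster than linearly in $\rho$, so it pays to make $r$ large.

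**Corollary 4.1** *For a window of order $p$, with $\varepsilon$ below a suitable constant and $N\ge C/\varepsilon^2$, every sketch with covariance error $\varepsilon$ uses*
$$\Omega\big(d\cdot\min\{1/\varepsilon,\ d^{p/(p+1)}\varepsilon^{-1/(p+1)}\}\big)$$
*bits.*

PROOF. If $\rho/N$ is below a constant, the last $\rho$ weights sum to $\Omega(N(\rho/N)^{p+1})$. Apply Theorem 4.1 with
$$\rho=\lceil C'N(r\varepsilon)^{1/(p+1)}\rceil,\qquad r=\min\{\lfloor d/3\rfloor,\lfloor c'/\varepsilon\rfloor\}.$$
Choose first $C'$ large enough to meet the tail condition, and then $c'$ small enough to keep $\rho/N$ small. □

**A lower bound for every window.** In general, the hard part of a window need not lie at its edge. It can be spread over many small irregularities.

**Theorem 4.2** *There is an absolute constant $C$ such that, for every long window, every sketch with covariance error $\varepsilon$ uses*
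$$\Omega\left(\frac{d\cdot\Psi_w(C\varepsilon\log^2N)}{\log N\,\log d}\right)$$
*bits.*

Suppose that some bounded signal of low energy has a large correlation with $w$ and little correlation with its later shifts. Then many copies of this signal can be superimposed and decoded separately, which forces a large memory. If the memory is small, no such signal exists. Convex duality then shows that $w$ can be predicted from its own shifts with small coefficients, and this bounds its Hankel singular values. Sections A.3 and A.4 give the proof.

## 5. DYADIC MOMENTS

In this section the window has order $p$, and we assume $\varepsilon\le1/d$ and $N\ge C/\varepsilon^2$.

### 5.1 Algorithm Description

**High Level Ideas.** On a short block of time, the window is close to a polynomial of degree $p$. The contribution of the block is therefore nearly determined by $p+1$ moment matrices. We store these exactly on blocks that are too long to give error $\varepsilon$ by themselves, and correct the result using shorter blocks. The corrections have small coefficients, so their moment matrices can be replaced by FD sketches of rapidly decreasing size.

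**Data Structure.** Let $b\le N$ be the largest power of two for which $h=b/N$ satisfies
$$20\,VNh^{p+1}\le d\theta .\tag{2}$$
Then $h=\Theta((\varepsilon d)^{1/(p+1)})$. Put $L=\lceil\log_3d\rceil$. Our assumptions give $b\ge2d\ge2^L$.

Level $k\in\{0,\dots,L\}$ cuts time into aligned blocks of length $b/2^k$. For a block $I$ with first time $i_I$, define
$$S_{I,e}=\sum_{i\in I,\ i\le t}\Big(\frac{i-i_I}{N}\Big)^eX_i,\qquad e=0,\dots,p.$$
Level $0$ stores these matrices exactly. Level $k\ge1$ stores an FD sketch of each, with parameter $\ell_k=\lceil d/3^k\rceil$. We write $\hat S_{I,e}$ for the approximation that this sketch provides.

**Update algorithm.** Algorithm 5.1 inserts the new row into one block on each level.

**Algorithm 5.1** Update for Dyadic Moments at time $t$

```
1: Delete each fully expired level-0 block and its descendants
2: for k = 0, ..., L and e = 0, ..., p do
3:    Let I be the level-k block containing t
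4:    Insert the row ((t - i_I)/N)^(e/2) * a_t into the summary of S_{I,e}
```

**Query algorithm.** For a stored block $I$, let $x_I=(t-i_I)/N$, and let $P_I$ be the Taylor polynomial of $f$ of degree $p$ at $x_I$. Let $I'$ be the parent of $I$, with $P_{I'}=0$ if $I$ is on level $0$. Define coefficients $\alpha_{I,e}$ by
$$P_I(x)-P_{I'}(x)=\sum_{e=0}^p\frac{\alpha_{I,e}}{e!}(x-x_I)^e .$$
We return
$$\hat M=\sum_I\sum_{e=0}^p\frac{(-1)^e\alpha_{I,e}}{e!}\,\hat S_{I,e},$$
where $\hat S_{I,e}=S_{I,e}$ on level $0$.

### 5.2 Analysis

**Theorem 5.1** *Dyadic Moments is deterministic and has covariance error $\varepsilon$. It uses $O(d^{p/(p+1)}\varepsilon^{-1/(p+1)})$ rows and $O(d^2)$ amortized update time.*

PROOF. Let $h_k=h/2^k$. If $P$ is the Taylor polynomial at $y$, the integral form of the remainder gives, for $0\le e\le p$,
$$|f^{(e)}(x)-P^{(e)}(x)|\le|x-y|^{p-e}\,V_{x,y},\tag{3}$$
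where $V_{x,y}$ is the variation of $f^{(p)}$ between $x$ and $y$.

First suppose that all moment matrices are exact. The sum over levels telescopes, so $X_i$ receives the weight $P_I((t-i)/N)$, where $I$ is its level-$L$ block. Each such block has at most $Nh_L$ rows, and the variations over different blocks sum to at most $V$. By (3), the total error in the weights is at most
$$VNh_L^{p+1}\le VNh^{p+1}/4^L\le VNh^{p+1}/d .$$

Now consider the FD errors on a level $k\ge1$. A first child has the same polynomial as its parent. For a second child $I$, we have $x_{I'}-x_I=h_k$ and $\alpha_{I,e}=f^{(e)}(x_I)-P_{I'}^{(e)}(x_I)$. The intervals $[x_I,x_{I'}]$ are disjoint, so (3) gives
$$\sum_{I\text{ on level }k}|\alpha_{I,e}|\le Vh_k^{p-e}.$$
Also $\operatorname{tr}S_{I,e}\le Nh_k^{e+1}$, so $\|S_{I,e}-\hat S_{I,e}\|\le Nh_k^{e+1}/\ell_k$. Since $\sum_e1/e!<3$ and $p\ge1$, level $k$ contributes an error of at most
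$$3VNh_k^{p+1}/\ell_k\le3\,(3/4)^k\,VNh^{p+1}/d .$$
Summing all contributions and using (2), we get
$$\|\hat M-M_t\|\le10\,VNh^{p+1}/d\le\theta/2.$$
Section 3 turns $\hat M$ into the required $B$.

There are $O(1/h)$ stored blocks on level $0$. Each uses, together with its descendants, $O(\sum_{k\le L}2^k\lceil d/3^k\rceil)=O(d)$ rows. The total is $O(d/h)$, as claimed. The amortized update time is $O(d^2+\sum_kd\ell_k)=O(d^2)$. □

## 6. HANKEL METHOD

We now treat an arbitrary window. Let $v$ attain the minimum in the definition of $\Psi_w(\varepsilon)$. Replacing $w$ by $v$ changes $M_t$ by at most $\theta$, so we sketch with the weights $v$.

### 6.1 Sketching One Block

Consider a block of $n$ rows and a known $n\times n$ matrix $T$. After the block has arrived, we are given an index $q$ and must estimate $\sum_iT_{qi}X_i$.

Write the singular value decomposition as $T=\sum_k\sigma_k\phi_k\chi_k^T$. Call $k$ *heavy* if $\sigma_k>d\theta$, *medium* if $\theta<\sigma_k\le d\theta$, and *light* otherwise. This splits $T$ into $T^{\rm h}+T^{\rm m}+T^{\rm l}$. The *block sketch* with parameter $\ell$ stores three things:

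1. the exact matrix $Z_k=\sum_i\chi_k(i)X_i$ for each heavy $k$;
2. a sample of at most $\ell$ rows, with the multipliers $\xi_i$ of Section 3;
3. an independent sign sketch of the sampling errors
$$z_k=\sqrt{\sigma_k}\sum_i\chi_k(i)(1-\xi_i)X_i,\qquad k\text{ medium}.$$

All three can be updated as the rows arrive. They take $O(\Psi(T,\theta)+\ell)$ rows in total. The estimate for $q$ is
$$\sum_{k\text{ heavy}}\sigma_k\phi_k(q)Z_k+\sum_i\xi_i\,(T^{\rm m}+T^{\rm l})_{qi}X_i+\hat R .$$
Here $\hat R$ is the estimate of $\sum_k\beta_kz_k$ from Lemma 3.1, with $\beta_k=\sqrt{\sigma_k}\,\phi_k(q)$ for medium $k$.

The sample and the sign sketch each reduce the error of the medium part by a factor of $\sqrt\ell$. These gains multiply, which produces the linear range of $\psi$.

**Lemma 6.1** *The error of the estimate for $q$ can be written as $E+E'$, where*
$$\mathbb E\,E=0,\qquad\mathbb E\|E\|_F^2\le\gamma_q,\qquad\mathbb E\|E'\|^2\le\gamma'_q .$$
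*The numbers $\gamma_q,\gamma'_q$ do not depend on the rows. With $\Psi=\Psi(T,\theta)$, they satisfy*
$$\frac1n\sum_q\gamma_q\le\frac{2\theta^2\Psi}{\ell},\qquad \frac1n\sum_q\gamma'_q\le\frac{2C_0\theta^2\Psi^2}{\ell^2}.$$

PROOF. The heavy part is exact. The amount by which the sample misses the medium part is
$$\sum_iT^{\rm m}_{qi}(1-\xi_i)X_i=\sum_k\beta_kz_k .$$
Hence the error is the sum of $E=\sum_i(\xi_i-1)T^{\rm l}_{qi}X_i$ and $E'=\hat R-\sum_k\beta_kz_k$.

By (1), we may take $\gamma_q=(2n/\ell)\sum_i(T^{\rm l}_{qi})^2$. Its average is $2\|T^{\rm l}\|_F^2/\ell\le2\theta^2\Psi/\ell$.

Let $\Sigma\le\theta\Psi$ be the sum of the medium singular values. By (1), $\mathbb E\sum_k\|z_k\|_F^2\le2n\Sigma/\ell$. Apply Lemma 3.1 conditionally on the sample. It allows us to take
$$\gamma'_q=\frac{2C_0n\Sigma}{\ell^2}\sum_{k\text{ medium}}\sigma_k\phi_k(q)^2,$$
whose average is $2C_0\Sigma^2/\ell^2$. □

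### 6.2 Algorithm Description

**High Level Ideas.** We cover the past by logarithmically many completed blocks. The matrix that relates a block to the queries following it is a piece of $H_v$. Lemma 6.1 controls only an average query, so we shift the block boundaries at random.

**Data Structure.** Let $J=\lceil\log_2N\rceil+1$ and $\ell=1+\lfloor C_1J\,\Psi_w(\varepsilon)\rfloor$, for a large constant $C_1$. Add one uniformly random offset from $\{0,\dots,2^{J-1}-1\}$ to all times.

Level $j\in\{0,\dots,J-1\}$ cuts time into aligned blocks of length $n=2^j$. It keeps block sketches of its current and previous blocks, for the matrix
$$T^{(j)}_{qi}=v(n+q-i),\qquad0\le q,i<n .$$
Here $n+q-i$ is the age of the $i$-th row of a block at the $q$-th time of the next block. Different block sketches use independent randomness. We also keep the latest row.

**Update algorithm.** Insert the new row into the current sketch on each level. When a new block starts, the current sketch becomes the previous one.

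**Query algorithm.** Algorithm 6.1 follows the binary expansion of the shifted time.

**Algorithm 6.1** Query for the Hankel Method at shifted time $t$

```
1: M <- v(0) * X_t
2: for j = 0, ..., J-1 do
3:    if j = J-1 or bit j of t is 1 then
4:       Add to M the estimate of the previous level-j block
         for q = t mod 2^j
5: return M
```

The selected blocks are disjoint. They cover all times from the start of the previous top-level block up to $t-1$. Since $2^{J-1}\ge N$, these blocks and the latest row cover the window.

### 6.3 Analysis

**Theorem 6.1** *For every window, the Hankel Method has covariance error $4\varepsilon$ and uses $O(\Psi_w(\varepsilon)\log^2N+\log N)$ rows.*

PROOF. Write $\Psi=\Psi_w(\varepsilon)$. After reversing its columns, $T^{(j)}$ is a submatrix of $H_v$ padded with zeros. Taking a submatrix does not increase any singular value, and $\psi$ is nondecreasing. Thus $\Psi(T^{(j)},\theta)\le\Psi$. There are $2J$ block sketches of $O(\Psi+\ell)$ rows each, which gives the space bound.

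Fix a stream and a query time. The random offset makes $q$ uniform on every level. Given the offset, the errors $E$ of the selected blocks are independent and have mean zero, so their expected squared Frobenius norms add. We bound the errors $E'$ by the triangle inequality. By Lemma 6.1, the expected norm of the total error is at most
$$\theta\sqrt{2J\Psi/\ell}+J\sqrt{2C_0}\;\theta\Psi/\ell\le\theta/3$$
when $C_1$ is large enough. By Markov's inequality, this error is at most $\theta$ with probability at least $2/3$. Replacing $w$ by $v$ adds $\theta$, and producing $B$ at most doubles the total. □

The next corollary covers shapes that can be too rough for Section 5.

**Corollary 6.1** *Let $w(s)=f(s/N)$, where $f$ is a fixed nonzero, nonnegative Lipschitz function that vanishes on $[1,\infty)$. For large $N$ and $\varepsilon\le1/d$, covariance error $\varepsilon$ is achievable with $O(d^{1/3}\varepsilon^{-2/3}\log^2N)$ rows.*

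PROOF. Cut the rows of $H_w$ into groups of $\lceil N/k\rceil$, and replace each row by the first row of its group. The result has rank at most $k$, and each entry changes by $O(1/k)$. By the Eckart–Young theorem, $k\,\sigma_{2k}(H_w)^2=O(N^2/k^2)$. Therefore $\sigma_k(H_w)=O(Wk^{-3/2})$, and
$$\Psi_w(\varepsilon/4)=O\Big(\sum_k\min\{d,\ k^{-3/2}/\varepsilon\}\Big)=O(d^{1/3}\varepsilon^{-2/3}).\qquad\square$$

**Remark.** Both algorithms use only that $\|a_i\|\le1$. After rescaling, they apply to squared norms in $[1,R]$, with $\varepsilon/R$ in place of $\varepsilon$.

## 7. CONCLUSION

For $\varepsilon\le1/d$, each additional order of tapering moves the cost of a sliding window from $1/\varepsilon$ rows towards the $d$ rows of an unbounded stream. For an arbitrary long window, the cost can be read from a Hankel spectrum. Exact matrices handle its large singular values, row sampling handles its small ones, and a sample with a sketched correction handles those in between.

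The general bounds match only up to logarithmic factors in both space and error. The general sketch also uses precomputed tables, and we have not optimized its update time. Closing these gaps remains open, as does finding the optimal dependence on $R$ and the cost of time-based windows.

## APPENDIX

## A. PROOFS OF THE LOWER BOUNDS

Put $D=\lfloor d/3\rfloor$, $\Lambda=\ln(200N)$ and $J=\lceil\log_2N\rceil+1$. Fix a sketch with covariance error $\varepsilon$ that uses $S$ bits. We number time so that the stream starts at $-N+1$.

### A.1 Decoding Superimposed Signals

**Lemma A.1** *Let $1\le r\le D$, and suppose that the window is long or that $r=1$. Let $x_1,\dots,x_m$ be real sequences supported on the times $-N<i<0$. Let $t_1,\dots,t_m\ge0$, and put $\Gamma_{jk}=\sum_iw(t_j-i)x_k(i)$. Suppose that:*

*(a) either $\sum_k|x_k(i)|\le1$ for all $i$, or $\sum_kx_k(i)^2\le1/(4\Lambda)$ for all $i$;*

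*(b) $\Gamma_{jj}\ge100\,r\theta$ for all $j$;*

*(c) $\sum_{k<j}\Gamma_{jk}^2\le\Gamma_{jj}^2/100$ for all $j$.*

*Then $S=\Omega(mrd)$.*

PROOF. *The stream.* Choose independent uniform vectors $z_{hk}\in\{\pm D^{-1/2}\}^D$ for $h\le r$ and $k\le m$. Put
$$y_h(i)=\sum_kx_k(i)z_{hk}.$$
In either case of (a), $\mathbb E\|y_h(i)\|^2\le1$. Using public randomness, give each time $i<0$ an independent uniform label $h(i)\in\{1,\dots,r\}$. Write $y_i=y_{h(i)}(i)$.

If $\|y_i\|\le1$ for all $i$, the row at time $i<0$ is the unit vector
$$a_i=\tfrac1{\sqrt2}\Big(e_{h(i)},\ y_i,\ \sqrt{1-\|y_i\|^2}\Big)\in\mathbb R^r\times\mathbb R^D\times\mathbb R,$$
padded with zeros to dimension $d$. Otherwise we say that *overflow* occurs, and we use arbitrary unit rows. From time $0$ on, every row is $(0,0,1)$.

Overflow is impossible in the first case of (a). For the second case, recall that a weighted sum $\zeta$ of independent signs with variance at most $\nu$ satisfies $\mathbb E\,e^{\zeta^2/(4\nu)}\le\sqrt2$. The quantity $\|y_i\|^2$ is an average of $D$ such squares, with $\nu=1/(4\Lambda)$. By convexity, $\mathbb E\,e^{\Lambda\|y_i\|^2}\le\sqrt2$. Hence overflow has probability at most $\sqrt2Ne^{-\Lambda}<0.01$.

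*Decoding.* Fix $j$. A decoder is given the memory at time $-1$, the public randomness, and all $z_{hk}$ with $k>j$. It runs the sketch to time $t_j$ and queries it.

If there is no overflow, row $h$ of $M_{t_j}$, restricted to the middle $D$ coordinates, equals
$$\frac1{2r}\sum_k\Gamma_{jk}z_{hk}+\frac12\,\omega_h,\qquad \omega_h=\sum_{i<0}w(t_j-i)\Big(\mathbf 1[h(i)=h]-\frac1r\Big)y_h(i).$$
Given the vectors $z_{hk}$, the terms of $\omega_h$ are independent and have mean zero. So
$$\mathbb E\|\omega_h\|^2\le\|w\|^2\,\frac1r\Big(1-\frac1r\Big)\le\frac{\theta^2}r .$$

The decoder takes the same part of $B^TB$, multiplies it by $2r$, subtracts the known terms with $k>j$, and divides by $\Gamma_{jj}$. If the query succeeds and there is no overflow, the result is $z_{hj}+Y_h+Y'_h$, where
$$Y_h=\frac1{\Gamma_{jj}}\Big(\sum_{k<j}\Gamma_{jk}z_{hk}+r\omega_h\Big),\qquad\|Y'_h\|\le\frac{2r\theta}{\Gamma_{jj}}\le0.02 .$$
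The two parts of $Y_h$ are uncorrelated, so (b) and (c) give $\mathbb E\|Y_h\|^2\le0.0101$.

The decoder outputs the sign of each coordinate. A wrong sign requires a squared error of at least $1/D$ in that coordinate. The expected fraction of wrong signs among the $rD$ bits is therefore at most
$$\tfrac13+0.01+2(0.0101)+2(0.02)^2<0.4 .$$

*Information.* Apply Fano's inequality to each bit, and use the concavity of binary entropy. Conditioned on the public randomness and on the vectors with $k>j$, the memory has $\Omega(rD)$ bits of information about $(z_{hj})_{h\le r}$. Summing over $j$ by the chain rule gives $S=\Omega(mrD)$. □

### A.2 Proof of Theorem 4.1

Let $m=\lceil N/\rho\rceil-1\ge N/(2\rho)$ and $t_j=(j-1)\rho$. Let $x_j$ be the indicator of the $\rho$ oldest times in the window at time $t_j$, namely $(j-1)\rho-N<i\le j\rho-N$.

These sets are disjoint and lie in $(-N,0)$, so (a) holds. Condition (b) is the hypothesis of the theorem. For $k<j$, the support of $x_k$ has expired by time $t_j$, so $\Gamma_{jk}=0$ and (c) holds. Lemma A.1 completes the proof. □

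### A.3 Small Memory Makes the Window Predictable

From now on the window is long, and $H=H_w$. For integers $1\le r\le D$, put
$$\delta_r=200\Lambda r\theta,\qquad K_r=\frac{C_2(1+S/d)}r,$$
where $C_2\ge1$ is a large absolute constant.

**Lemma A.2** *Let $1\le r\le D$ and $1\le b<N$, and write $\delta=\delta_r$ and $K=K_r$. There are sequences $u,l$ supported on $[b,N)$ and $g$ supported on $[0,N)$ such that*
$$w(s)=u(s)+l(s)+\sum_{\tau\ge0}g(\tau)w(s+\tau)\qquad\text{for all }s\ge b,\tag{4}$$
*with $\|u\|_1\le\delta$, $\ \|l\|^2\le\delta^2K/b$ and $\|g\|^2\le K/b$.*

PROOF. Among the sequences supported on $[b,N)$, consider the cube $\mathcal C$ and the ellipsoid $\mathcal E$ given by
$$\mathcal C=\{x:\|x\|_\infty\le1\},\qquad\mathcal E=\{x:\|x\|^2+\delta^{-2}\|Hx\|^2\le b/K\}.$$
We claim that $\langle x,w\rangle<\delta$ for all $x\in\mathcal C\cap\mathcal E$.

Suppose that some $x$ violates the claim, and let $c=Hx$. Then $c(0)=\langle x,w\rangle\ge\delta$, so $b/K\ge1$. Form a random set $Q\subseteq\{0,\dots,b-1\}$ by including each element independently with probability $\pi=K/(400b)$. Call $q\in Q$ *good* if
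$$\sum_{q'\in Q,\ q'<q}c(q-q')^2\le\delta^2/100 .$$
Call $Q$ *flat* if $\sum_{q'\in Q}x(q'-i)^2\le\Lambda$ for all $-N<i<0$.

Condition on $q\in Q$. The sum that defines goodness has mean at most $\pi\|c\|^2\le\delta^2/400$. So $q$ fails to be good with probability at most $1/4$.

In each sum that defines flatness, the term $q'=q$ is at most $1$. The other terms are independent, lie in $[0,1]$, and have total mean at most $\pi\|x\|^2\le1/400$. Their sum $\zeta$ satisfies $\mathbb E\,e^\zeta\le e^{(e-1)/400}<2$, so $\zeta>\ln(8N)$ with probability at most $1/(4N)$. Since $1+\ln(8N)\le\Lambda$, the set $Q$ fails to be flat with probability at most $1/4$.

Thus the number of good elements, counted as zero when $Q$ is not flat, has expectation at least $\pi b/2=K/800$. Fix a flat $Q$ whose good elements are $t_1<\dots<t_m$, with $m\ge K/800$. Put
$$x_k(i)=\frac{x(t_k-i)}{2\Lambda}.$$
These sequences are supported on $(-N,0)$, and $\Gamma_{jk}=c(t_j-t_k)/(2\Lambda)$ for $k\le j$. In Lemma A.1, flatness gives (a), the choice of $\delta$ gives (b), and goodness gives (c). Hence $S=\Omega(Krd)=\Omega(C_2(d+S))$. This is false for large $C_2$, which proves the claim.

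Both $\mathcal C$ and $\mathcal E$ are compact convex sets with $0$ in their interior. The support function of their intersection is therefore the infimal convolution of their support functions. The support function of $\mathcal C$ is $\|\cdot\|_1$. That of $\mathcal E$, evaluated at $y$, is
$$\sqrt{b/K}\ \min\Big\{\big(\|l\|^2+\delta^2\|g\|^2\big)^{1/2}\ :\ y=l+Hg\text{ on }[b,N)\Big\}.$$
By the claim, we can write $w=u+l+Hg$ on $[b,N)$ with
$$\|u\|_1+\sqrt{b/K}\,\big(\|l\|^2+\delta^2\|g\|^2\big)^{1/2}<\delta .$$
This gives the three bounds. For $s\ge N$, both sides of (4) vanish. □

Divide the rows of $H$ into row $0$ and the $J-1$ *bands* $[b,2b)$, where $b<N$ is a power of two. Rows with index at least $N$ are regarded as zero.

**Lemma A.3** *For $1\le r\le D$, at most $9K_rJ$ singular values of $H$ exceed $2\delta_r\sqrt J$.*

PROOF. Write $\delta=\delta_r$ and $K=K_r$. Let $u_b,l_b,g_b$ be given by Lemma A.2. For $t$ in the band $[b,2b)$, equation (4) reads
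$$H_{ts}=u_b(t+s)+l_b(t+s)+\sum_\tau g_b(\tau)H_{t+\tau,s}.$$
Collect these identities as $H=U+F+GH$, assigning row $0$ entirely to $F$. That row has squared norm $\|w\|^2\le\theta^2\le\delta^2K$. Each band of $U$ is part of a Hankel matrix of norm at most $\|u_b\|_1\le\delta$. Therefore
$$\|U\|\le\delta\sqrt J,\qquad\|F\|_F\le\delta\sqrt{KJ},\qquad\|G\|_F\le\sqrt{KJ}.$$

The matrix $H$ is symmetric. Let $\Pi$ be the orthogonal projection onto its eigenvectors with eigenvalues of absolute value above $2\delta\sqrt J$, and let $n$ be the rank of $\Pi$. Let $H^+$ be the pseudoinverse of $H\Pi$. Then $HH^+=\Pi$ and $\|H^+\|\le1/(2\delta\sqrt J)$. Taking traces gives
$$n=\operatorname{tr}(UH^+)+\operatorname{tr}(FH^+)+\operatorname{tr}(G\Pi)\le\frac n2+\frac{\sqrt{Kn}}2+\sqrt{KJn}.$$
Hence $n\le9KJ$. □

### A.4 Proof of Theorem 4.2

Take $r=1$, and keep the notation $\delta,K,u_b,l_b,g_b,\Pi$ of the last proof. Put
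$$\mu=\delta\sqrt{KJ},\qquad\theta'=2J\delta=O(\varepsilon\log^2N)\,W .$$
We will construct $v$ with $\|w-v\|_1\le\theta'/2$ and $\Psi(H_v,\theta')=O(KJ\log d)$. For a sequence $y$, let $y^{(t)}$ denote the row $(y(t+s))_{0\le s<N}$.

**Comparing the perturbations of adjacent bands.** Since $\|H(I-\Pi)\|\le2\delta\sqrt J$, equation (4) gives, for every $t\ge b$,
$$\big\|(w-u_b)^{(t)}(I-\Pi)\big\|\le\|l_b\|+2\delta\sqrt J\,\|g_b\|\le3\mu/\sqrt b .\tag{5}$$

For a power of two $b$ with $2\le b<N$, let $\Delta_b=u_b-u_{b/2}$. Let $E_b$ be the matrix with rows $\Delta_b^{(t)}$ for $b\le t<2b$. We have $\|E_b\|\le2\delta$, and $\Pi$ has rank at most $9KJ$, so $\|E_b\Pi\|_F\le6\mu$. Applying (5) with $b$ and with $b/2$ gives
$$\|E_b(I-\Pi)\|_F\le3(1+\sqrt2)\mu\le8\mu .$$
Each value $\Delta_b(s)$ with $s\ge2b$ occurs in all $b$ rows of $E_b$. Consequently,
$$\|E_b\|_F\le10\mu,\qquad\|\Delta_b\mathbf 1_{[2b,\infty)}\|\le10\mu/\sqrt b .\tag{6}$$

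**Combining the perturbations.** Define $u(0)=0$, $u(1)=u_1(1)$, and $u(s)=u_b(s)$ for $2b\le s<4b$. Then $\|u\|_1\le J\delta=\theta'/2$. Let $v=w-u$.

Fix a band $[b,2b)$. On the ages $s\ge b$ we have
$$u-u_b=-\Delta_b\mathbf 1_{[b,2b)}+\sum_{b'>b}\Delta_{b'}\mathbf 1_{[2b',\infty)},$$
where $b'$ runs over powers of two below $N$, and the first term is absent for $b=1$. By (6), the rows of $H_{u-u_b}$ in this band have Frobenius norm at most
$$10\mu+\sqrt b\sum_{b'>b}10\mu/\sqrt{b'}\le35\mu .$$
Together with (5), this shows that each band of $H_v(I-\Pi)$ has Frobenius norm at most $38\mu$. Row $0$ has norm at most $\|w\|+\|u\|_1\le\theta'$. Thus
$$\|H_v(I-\Pi)\|_F^2\le J(38\mu)^2+\theta'^2=(361K+1)\,\theta'^2 .\tag{7}$$

**Summing over the spectrum.** Put $x_k=\sigma_k(H_v)/\theta'$. The matrix $H_v\Pi$ has rank at most $9KJ$. So (7) and the Eckart–Young theorem give
$$\sum_k\min\{x_k^2,4\}\le36KJ+361K+1 .$$

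Next, $\|H-H_v\|\le\theta'/2$. Hence $x_k>2r$ implies $\sigma_k(H)>r\theta'\ge2\delta_r\sqrt J$. For $r\le D$, Lemma A.3 shows that this happens for at most $9KJ/r$ indices $k$.

Finally, for every $x\ge0$,
$$\psi(x)\le\min\{x^2,4\}+6\sum_r r\,\mathbf 1[x>2r],$$
where $r$ runs over the powers of two up to $D$. This is clear for $x\le2$. For $x>2$, take the largest such $r$ with $2r<x$. Then either $x\le4r$, or $2r>D$ and so $d\le6r$.

Summing over $k$ gives
$$\Psi_w(\theta'/W)\le\Psi(H_v,\theta')=O(KJ\log d)=O\big((1+S/d)\log N\log d\big).$$

It remains to remove the term $1$. If $\theta'\ge W$, the choice $v=0$ shows that $\Psi_w(\theta'/W)=0$, and there is nothing to prove. Otherwise $W-w(0)\ge W-\theta\ge100\theta$. Lemma A.1 with $m=r=1$, $t_1=0$ and $x_1$ the indicator of $(-N,0)$ then gives $S=\Omega(d)$. Since $\Psi_w$ is nonincreasing, the theorem follows. □

## B. PROOF OF LEMMA 3.1

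By homogeneity, assume $\|\beta\|=1$ and $\sum_k\|z_k\|_F^2=1$. Let $m=\ell d$, and first suppose that all the signs are independent.

For unit vectors $x,y$, the number $x^TYy$ is the average of the $m$ independent, centered variables
$$\langle G_j,z\rangle\,\langle G_j,(\beta_kxy^T)_k\rangle-\langle z,(\beta_kxy^T)_k\rangle .$$
Both factors of the product are $O(1)$-subgaussian, so each variable is $O(1)$-subexponential. Bernstein's inequality [18, Chapter 2] gives
$$\Pr\big[|x^TYy|>C\big(\sqrt{\lambda/m}+\lambda/m\big)\big]\le2e^{-\lambda}.$$

The unit sphere has a $1/4$-net with at most $9^d$ points, and $\|Y\|$ is at most twice the maximum of $|x^TYy|$ over pairs of net points [18, Chapter 4]. Take $\lambda=5d+s$ with $s\ge0$, and note that $\sqrt{\lambda/m}+\lambda/m\le2\lambda/(d\sqrt\ell)$. A union bound over the $81^d$ pairs gives
$$\Pr\big[\|Y\|>4C(5+s/d)/\sqrt\ell\,\big]\le2e^{-s}.$$
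Integrating this tail, we obtain $(\mathbb E\|Y\|^{2d})^{1/(2d)}=O(1/\sqrt\ell)$.

The quantity $\operatorname{tr}\big((YY^T)^d\big)$ lies between $\|Y\|^{2d}$ and $d\|Y\|^{2d}$. It is a polynomial of degree at most $4d$ in the signs, so its expectation is unchanged under $4d$-wise independence. Therefore
$$\mathbb E\|Y\|^2\le\Big(\mathbb E\operatorname{tr}\big((YY^T)^d\big)\Big)^{1/d}\le d^{1/d}\cdot O(1/\ell)=O(1/\ell).\qquad\square$$
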